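\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[One-Bit Quantization up to the Number of Weights]{EPFQ: One-Bit Quantization of Deep Networks with as Many Samples as Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

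\begin{abstract}
Existing full-network guarantees for path-following quantization treat one layer at a time. They give a relative square error of about $m/N$, where $m$ is the number of calibration samples and $N$ is the width. We show that the correct measure of overparametrization is the number of weights, not the width. We introduce a stochastic algorithm that follows a path in the output space of the whole network. For a Gaussian ReLU network of fixed depth with scalar output, it replaces every hidden weight by a sign and achieves vanishing relative error on any $m=o(N^2)$ inputs with spread-out coordinates. A random change of basis enforces the last condition for arbitrary data. At fixed accuracy the running time is linear in the number of weights. With $\log_2\log N+O(1)$ bits per hidden weight, a variant achieves error $m/N^2+1/N$ up to logarithms, on every sample. The threshold is sharp: with a fixed number of bits, no method has vanishing error when $m$ is proportional to $N^2$, and no layer-wise method does once $m$ is a large multiple of $N$.
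\end{abstract}
\maketitle

\section{Introduction}
Quantization lowers the cost of storing and running a deep neural network by replacing its weights with elements of a small alphabet. In post-training quantization the replacement is guided by a calibration set, on which the quantized network should reproduce the outputs of the original one. A recurring theme in the theory is that overparametrization makes this possible, because the error made on one weight can be corrected by the others.

The existing theory measures overparametrization by comparing the number $m$ of samples with the width $N$. This is restrictive. A layer has $N^2$ weights, and calibration sets are often much larger than the width while remaining much smaller than the number of weights. In this paper we determine, for networks with Gaussian weights, on how many samples a quantized network can match the original.

\subsection{Related work}
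Greedy path following quantization was introduced by Lybrand and Saab \cite{LS} and developed in \cite{ZZS}. Zhang and Saab \cite{SPFQ} made its quantizer stochastic. Using techniques from the self-balancing walk \cite{ALS}, they obtained error bounds for an entire network. For an $L$-layer ReLU network $\Phi$ with Gaussian weights and widths between $N$ and $N_{\max}$, their algorithm SPFQ returns $\widetilde\Phi$ with
\begin{equation}\label{eq:spfq}
\frac{\|\Phi(X)-\widetilde\Phi(X)\|_F^2}{\E\|\Phi(X)\|_F^2}\lesssim\frac{m(\log N_{\max})^{L+1}}{N}.
\end{equation}
Under further conditions on the activations, $O(\log\log N_{\max})$ bits per weight suffice. A one-bit version for a single layer appears in \cite{ZS}. The OPTQ algorithm \cite{OPTQ} is analyzed in \cite{QuIP,ZZCS}, error propagation across layers is studied in \cite{Guo}, and lower bounds for the layer-wise objective in \cite{LB}. The algorithms in this line of work try to preserve the output of each neuron. A neuron has only $N$ weights, so for a fixed alphabet and general data these guarantees require $m\ll N$.

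The work closest to ours is DiscQuant \cite{Disc}. It rounds all weights jointly so that the perturbation is orthogonal to $m$ per-sample gradients, which is possible for all but $m$ of the weights. Its guarantee concerns the first-order Taylor expansion of the network, and the grid is assumed fine enough that higher-order terms can be ignored. With one bit, the perturbation is as large as the weights and those terms are as large as the output. One can recompute the gradients along the way, but they then depend on earlier rounding decisions. The analyses of online balancing algorithms \cite{ALS,LSS,AA}, including that of SPFQ, require vectors that do not.

A count of weights also governs the memorization of well-separated points, either with real weights \cite{Ver} or with purpose-built architectures \cite{VYS}. Here the architecture is given, the hidden weights must be signs, and the data need not be separated.

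\subsection{Contributions and organization}
In Section~\ref{sec:alg} we introduce \emph{end-to-end path following quantization} (EPFQ). Its accumulated error lives in the output space of the network, and its vectors are recomputed by backpropagation as the weights change. We overcome the resulting dependencies with a quantizer that preserves distributions. At every stage the partially quantized weights are exactly independent, with known laws, and independent of the accumulated error. Processing the weights in random order then reduces the nonlinear part of the error to estimates under a product measure.

In Section~\ref{sec:onebit} we prove our main result, Theorem~\ref{thm:main}. If $\Phi$ has $N_L$ outputs, EPFQ replaces all hidden weights by signs and achieves
\begin{equation}\label{eq:intro1}
\frac{\E\|\Phi(X)-\widetilde\Phi(X)\|_F^2}{\E\|\Phi(X)\|_F^2}\lesssim L^2\Bigl(\Bigl(\frac{mN_L}{N^2}\Bigr)^{1/3}+N^{-1/8}\Bigr).
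\end{equation}
No rank, conditioning or separation assumption is placed on the data. In Section~\ref{sec:midtread} we return to the mid-tread alphabets of \cite{SPFQ}, with $\log_2\log N_{\max}+O(1)$ bits, and prove that with high probability every (unit norm) sample satisfies
\begin{equation}\label{eq:intro2}
\|\Phi(x_s)-\widetilde\Phi(x_s)\|_2^2\lesssim L^2(\log N_{\max})^4\Bigl(\frac{mN_L}{N^2}+\frac1N\Bigr).
\end{equation}
For scalar outputs and $m\ge N$, this improves \eqref{eq:spfq} by a factor of $N$ up to logarithms. In Section~\ref{sec:lower} we prove that the range $m=o(N^2)$ cannot be extended by any method, and that layer-wise methods already fail when $m$ is a large multiple of $N$.

Like \eqref{eq:spfq}, our bounds concern Gaussian weights and the error on the calibration set. The readout layer, a vanishing fraction of the weights when $N_L\ll N$, is kept at higher precision. We do not claim that the exponents in \eqref{eq:intro1} are optimal.

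Several ingredients have earlier sources. Balancing per-sample gradients is the idea of \cite{Disc}. Keeping the accumulated error exactly Gaussian is due to Liu, Sah and Sawhney \cite{LSS}. Quantizers with a prescribed output law are known in source coding \cite{LKK}. We also use Lindeberg's replacement method, as in \cite{MOO}, and decompositions into forward and backward martingales in the manner of Lyons and Zheng \cite{LZ}.

\section{End-to-End Quantization Algorithm}\label{sec:alg}
We first fix notation and isolate the problem posed by one layer. We then describe the quantizer and the algorithm built from it.

\subsection{Notation and Preliminaries}
For a random vector $Y$ we write $\|Y\|_{L^p}=(\E\|Y\|_2^p)^{1/p}$. The symbol $\|\cdot\|_F$ denotes the Euclidean norm of a matrix or tensor, and $P_{v^\perp}$ the orthogonal projection onto $v^\perp$. We write $a\lesssim b$ for $a\le Cb$. Unless stated otherwise, constants depend only on the parameters $\mu$ and $\kappa$ introduced below.

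\subsubsection{Networks}
Let $L\ge2$ and $\rho(t)=\max\{0,t\}$. The matrices $W^{(i)}\in\R^{N_{i-1}\times N_i}$, $1\le i\le L$, have independent $\mathcal N(0,1)$ entries. The data matrix $X=X^{(0)}\in\R^{m\times N_0}$ has unit rows $x_1,\dots,x_m$, and
\[
X^{(i)}=\sqrt{2/N_i}\,\rho\bigl(X^{(i-1)}W^{(i)}\bigr)\quad(1\le i<L),\qquad \Phi(X)=X^{(L-1)}W^{(L)}/\sqrt{N_L}.
\]
The scalar factors do not affect relative errors, and they give $\E\|\Phi(X)\|_F^2=m$. We set $N=\min_{0\le i<L}N_i$ and $N_{\max}=\max_{0\le i\le L}N_i$, and let $|\Phi|$ be the number of weights. The network $\widetilde\Phi$ is obtained by replacing the \emph{hidden} matrices $W^{(1)},\dots,W^{(L-1)}$ with quantized matrices $Q^{(1)},\dots,Q^{(L-1)}$. The readout $W^{(L)}$ is discussed after Theorem~\ref{thm:main}.

\subsubsection{Data}
We call $X$ \emph{$\mu$-flat} if it is independent of the weights and $\|X_{sj}\|_{L^p}\le\mu\sqrt{p/N_0}$ for all $s,j$ and $p\ge2$. A deterministic $X$ with entries bounded by $\mu/\sqrt{N_0}$ is $\mu$-flat.

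Arbitrary data can be made flat, as in incoherence processing \cite{QuIP}. Let $O$ be a diagonal matrix of random signs times the discrete cosine matrix. Then $XW^{(1)}=(XO)(O^\top W^{(1)})$, the matrix $O^\top W^{(1)}$ is Gaussian and independent of $O$, and $XO$ is $C$-flat by Khintchine's inequality.

\subsubsection{Gaussian smoothing}
For a function $f$ on a Euclidean space and $\lambda>0$, put $f_\lambda(a)=\E f(a+\sqrt\lambda\,\gamma)$, where $\gamma$ is a standard Gaussian vector. Expanding in Hermite polynomials gives
\begin{equation}\label{eq:hermite}
\sum_{k\ge0}\frac{\lambda^k}{k!}\|\nabla^kf_\lambda(a)\|_F^2=\E\|f(a+\sqrt\lambda\,\gamma)\|_2^2 .
\end{equation}

\subsection{A layer and its tail}
We quantize the hidden layers in order. When layer $i$ is reached, write $n=N_{i-1}$, $n'=N_i$ and $W=W^{(i)}$. While working on this layer, we let $X\in\R^{m\times n}$, with rows $x_s$, denote its input as computed by the layers already quantized. The \emph{tail} $H:\R^{n'}\to\R^{N_L}$ maps a pre-activation of layer $i$ to the network output, using $W^{(i+1)},\dots,W^{(L)}$. With a matrix $Z$ in place of $W$, the outputs are
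\[
F(Z)=\bigl(H(Z^\top x_s)\bigr)_{s\le m}\in\R^{mN_L}.
\]
We seek $Q$ with $F(Q)\approx F(W)$. We do not ask that $XQ\approx XW$.

\begin{definition}\label{def:regular}
The layer $(X,W,H)$ is \emph{$p_0$-regular} if $X,W,H$ are independent, $W$ is standard Gaussian, $H$ is almost surely Lipschitz, and for all $2\le p\le p_0$ and all $s,j,a,a'$,
\[
\|X_{sj}\|_{L^p}\le\kappa\sqrt{p/n},\qquad \|H(a)-H(a')\|_{L^p}\le\kappa\sqrt{p/n'}\,\|a-a'\|_2 .
\]
\end{definition}

Lemma~\ref{lem:regular} shows that our layers are regular with $\kappa$ depending only on $\mu$. Nothing else about the tail will be used. The second condition passes to $H_\lambda$ by Minkowski's inequality, and to derivatives by Fatou's lemma. In particular, for every $a$, every $\lambda>0$ and every $k\le n'$,
\begin{equation}\label{eq:tail}
\|\partial_kH(a+\sqrt\lambda\,\gamma)\|_{L^p}\le\kappa\sqrt{p/n'},\qquad \|H_\lambda(a)-H(a)\|_{L^2}\lesssim\sqrt\lambda .
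\end{equation}
Applying \eqref{eq:hermite} to each $\partial_kH$ and summing over $k$, we obtain
\begin{equation}\label{eq:derivs}
\E\|\nabla^2H_\lambda(a)\|_F^2\lesssim\lambda^{-1},\qquad \E\|\nabla^4H_\lambda(a)\|_F^2\lesssim\lambda^{-3}.
\end{equation}

\subsection{A distribution-preserving quantizer}
Fix $\sigma>0$ and $\eps\in(0,1)$. Let $\mathsf G$ be the standard normal distribution function. For $S>0$, let $\Psi_S$ be the increasing map that carries $\mathcal N(0,S^2+1)$ to $\frac12\mathcal N(-1,S^2)+\frac12\mathcal N(1,S^2)$.

One step takes a weight $w$, its vector $v$ and the accumulated error $u$. It returns a sign $q$ and a new error $u'$. If $v=0$, it returns $q=\sign w$ and $u'=u$. Otherwise put
\[
S=\frac{\sigma}{\|v\|_2},\qquad z=\frac{\langle u,v\rangle}{\|v\|_2^2},\qquad \widetilde w=\frac{Sw-z/S}{\sqrt{S^2+1}} .
\]
Toss an independent coin. With probability $1-\eps$ let $\xi=\widetilde w$, and otherwise let $\xi$ be a fresh $\mathcal N(0,1)$ variable. Then set
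\begin{equation}\label{eq:step}
\begin{cases}
y=w+z,\qquad y'=\Psi_S(y),\\
q=\sign\bigl(\mathsf G(\xi)-(1+e^{2y'/S^2})^{-1}\bigr),\\
u'=P_{v^\perp}u+z'v,\quad\text{where } z'=y'-q .
\end{cases}
\end{equation}
The number $y$ is the one that SPFQ passes to its quantizer. The differences lie in the rule for $q$ and in the small correction $y'-y$. By construction,
\begin{equation}\label{eq:identity}
(w-q)v=u'-u-(y'-y)v .
\end{equation}

\begin{proposition}\label{prop:step}
Let $v_1,\dots,v_k$ be deterministic. Let $u_0\sim\mathcal N(0,\sigma^2I)$ and $w_1,\dots,w_k\sim\mathcal N(0,1)$ be independent, and apply \eqref{eq:step} successively to obtain $(q_j,u_j)$. Then $q_1,\dots,q_k,u_k$ are independent, each $q_j$ is a uniform sign, and $u_k\sim\mathcal N(0,\sigma^2I)$. Moreover,
\[
\prob(q_j\ne\sign w_j)\le\eps+C\|v_j\|_2/\sigma .
\]
\end{proposition}

\begin{proof}
Consider one step with $v\neq0$ and $u\sim\mathcal N(0,\sigma^2I)$ independent of $w$. Then $z\sim\mathcal N(0,S^2)$, and $\widetilde w$ is standard normal and uncorrelated with $y$. So $\xi$ is standard normal and independent of $y$, and
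\[
\prob(q=1\mid y')=(1+e^{-2y'/S^2})^{-1}.
\]
This is the posterior law of a uniform sign observed in $\mathcal N(0,S^2)$ noise, and $y'$ has the law of that observation. Hence $q$ is uniform, and $z'\sim\mathcal N(0,S^2)$ is independent of $q$. Both are independent of $P_{v^\perp}u$, so $u'\sim\mathcal N(0,\sigma^2I)$ is independent of $q$. The pair $(q_j,u_j)$ depends only on $u_{j-1}$ and fresh variables, so the first claim follows by induction.

For the last claim we may assume $S\ge1$. We have $\prob(\xi\ne\widetilde w)=\eps$ and $\prob(\sign\widetilde w\ne\sign w)=\pi^{-1}\arctan(1/S)$. Finally, $\prob(q\ne\sign\xi)\le\E|y'|/(2S^2)\le1/S$.
\end{proof}

\subsection{EPFQ}
For a given layer and accuracy $\eps$, set
\begin{equation}\label{eq:params}
T=\lceil\eps^{-2}\rceil,\qquad M=\lceil\eps^{-1}\rceil,\qquad \sigma^2=\frac{m}{\eps^2nn'} .
\end{equation}
Assuming $n\ge T$, split the rows $\{1,\dots,n\}$ into $T$ blocks of size at most $2n/T$. For a block $B$ and a matrix $Z$ with rows $Z_{j\cdot}$, viewed as vectors in $\R^{n'}$, define
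\[
\zeta_{sB}(Z)=\sum_{j\in B}X_{sj}Z_{j\cdot},\qquad a_{sB}(Z)=Z^\top x_s-\zeta_{sB}(Z),\qquad \beta_{sB}=\sum_{j\in B}X_{sj}^2 .
\]
Thus $a_{sB}$ is the pre-activation with block $B$ left out. Algorithm~\ref{algo} linearizes a smoothed tail at this point, so that the vectors used for a block do not depend on its weights.

\begin{algorithm}[ht]
\caption{EPFQ for one layer}\label{algo}
\DontPrintSemicolon
\KwIn{A layer $(X,W,H)$ and $\eps\in(0,1)$}
Set $Z=W$ and draw $u\sim\mathcal N(0,\sigma^2I_{mN_L})$\;
\For{$t=1$ \KwTo $T$}{
Pick a block $B=B_t$ uniformly among those not yet quantized\;
\textbf{Phase I}: Draw independent $\gamma_1,\dots,\gamma_M\sim\mathcal N(0,I_{n'})$. For each $s$, compute
$\widehat J_s=\frac1M\sum_{r=1}^M\nabla H\bigl(a_{sB}(Z)+\sqrt{\eps+\beta_{sB}}\,\gamma_r\bigr)\in\R^{N_L\times n'}$\;
\textbf{Phase II}: For $j\in B$ and $k\le n'$, apply \eqref{eq:step} to $w=Z_{jk}$, $v=v_{jk}:=(X_{sj}\widehat J_se_k)_{s\le m}$ and $u$. Overwrite $Z_{jk}$ by $q$ and $u$ by $u'$\;
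}
\KwOut{$Q=Z\in\{\pm1\}^{n\times n'}$}
\end{algorithm}

Let $Z_t$ and $u^{(t)}$ be the values of $Z$ and $u$ after round $t$. Let $\mathcal Q_t=\{B_1,\dots,B_t\}$, and let $\omega_t$ consist of $B_t$ and the vectors $\gamma_r$ drawn in round $t$. The \emph{state} is $\Omega_t=(X,H,\mathcal Q_t,Z_t,u^{(t)})$.

\begin{proposition}\label{prop:law}
Suppose that $W$ is standard Gaussian and independent of $(X,H)$.

\noindent$(a)$ Given $(X,H,\omega_1,\dots,\omega_t)$, the entries of $Z_t$ and the vector $u^{(t)}$ are independent. Entries in the blocks of $\mathcal Q_t$ are uniform signs, the others are $\mathcal N(0,1)$, and $u^{(t)}\sim\mathcal N(0,\sigma^2I)$.

\noindent$(b)$ Given $\Omega_t$ and all later $\omega_{t'},\Omega_{t'}$, the block $B_t$ is uniform in $\mathcal Q_t$, and the vectors $\gamma_r$ of round $t$ are independent standard Gaussian vectors, independent of $B_t$.
\end{proposition}

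\begin{proof}
$(a)$ Assume the claim for $t-1$. The choice of $\omega_t$ uses only $\mathcal Q_{t-1}$, so conditioning on it changes nothing. Condition also on the entries of $Z_{t-1}$ outside $B_t$. The vectors $v_{jk}$ are now fixed, while the weights in $B_t$ and $u^{(t-1)}$ are still independent Gaussians. Proposition~\ref{prop:step} gives the claim for $t$.

$(b)$ Later rounds use only $\Omega_t$ and fresh randomness, so it suffices to condition on $\Omega_t$. By $(a)$, the tuple $(X,H,Z_t,u^{(t)})$ is conditionally independent of $\omega_t$ given $\mathcal Q_t$. Given $\mathcal Q_t$ alone, $\omega_t$ has the stated law.
\end{proof}

\section{Error Bounds for EPFQ with One-Bit Alphabets}\label{sec:onebit}
There are two errors to control: the corrections $y'-y$ made in Phase II, and the remainders of the linearizations made in Phase I.

\begin{lemma}[Quantization error]\label{lem:quant}
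In the setting of Proposition~\ref{prop:step},
\[
\E\Bigl\|\sum_{j=1}^k(w_j-q_j)v_j-(u_k-u_0)\Bigr\|_2^2\lesssim\frac1{\eps\sigma^4}\sum_{j=1}^k\|v_j\|_2^6 .
\]
\end{lemma}

\begin{proof}
Consider one step with $v\ne0$. Put $d=y'-y$ and $\theta=(S^2+1)^{-1}$, and note that $\E d=0$. We first show that
\begin{equation}\label{eq:d}
\E d^2\lesssim\theta^3 .
\end{equation}
Since $\Psi_S$ is increasing, $\E d^2$ is the squared Wasserstein distance between the laws of $y$ and $y'$. It is at most $2$, so we may assume $\theta\le1/2$. Let $h_l$ be the orthonormal Hermite polynomials. The density of $\sqrt\theta\,y'$ with respect to $\mathcal N(0,1)$ has Hermite coefficients $\theta^{l/2}\E h_l(q)$, which vanish for $l=1,2,3$. Its $\chi^2$-divergence from $\mathcal N(0,1)$ is therefore at most
\[
(2\theta)^4\sum_{l\ge4}2^{-l}h_l(1)^2\lesssim\theta^4,
\]
the series being finite by Mehler's formula. Talagrand's inequality \cite{Tal} bounds the squared Wasserstein distance to $\mathcal N(0,1)$ by twice the relative entropy, and hence by twice the $\chi^2$-divergence. Rescaling gives \eqref{eq:d}.

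Next we split $d$ into two parts. Let $f(z)$ and $g(z')$ be square integrable, with $\E f(z)=0$. On the event that $\xi$ is fresh, $z'$ is a function of $y$ and an independent variable. The Gaussian pair $(z,y)$ has squared correlation $1-\theta$, so a Hermite expansion of $f$ gives
\[
\E\bigl(f(z)+g(z')\bigr)^2\ge\eps\,\E\Var(f(z)\mid y)\ge\eps\theta\,\E f(z)^2 .
\]
Consequently $f(z)+g(z')\mapsto\E[d\,f(z)]$ is a well-defined linear functional of norm at most $\|d\|_{L^2}/\sqrt{\eps\theta}$. Let $d^+$ be its Riesz representative, and put $d^-=d-d^+$. Taking $f=0$ shows that $\E(d^+\mid z')=0$. Taking $g=0$, and using $\E d^-=0$, shows that $\E(d^-\mid z)=0$. By \eqref{eq:d},
\[
\E(d^\pm)^2\lesssim\theta^2/\eps\le\|v\|_2^4/(\eps\sigma^4).
\]

Apply this at every step, and let $i<j$. Given all steps before $j$, the variable $d_j^-$ has mean $\E(d_j^-\mid z_j)=0$. So $\E d_i^-d_j^-=0$. The variable $d_j^+$ is a function of $u_i$ and of variables independent of the first $i$ steps, and $\E(d_i^+\mid u_i)=\E(d_i^+\mid z_i')=0$. So $\E d_i^+d_j^+=0$ as well. By \eqref{eq:identity}, the quantity to be bounded is
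\[
\E\Bigl\|\sum_jd_jv_j\Bigr\|_2^2\le2\sum_j\bigl(\E(d_j^-)^2+\E(d_j^+)^2\bigr)\|v_j\|_2^2 ,
\]
and the lemma follows.
\end{proof}

In the next two lemmas the layer is $16$-regular and $n\ge\eps^{-8}$. We fix a sample $s$ and drop it from the notation. The remainder associated with a block $B$ is
\[
r_B(a,\zeta)=H_\eps(a+\zeta)-H_{\eps+\beta_B}(a)-\nabla H_{\eps+\beta_B}(a)\zeta,\qquad R_B(Z)=r_B\bigl(a_B(Z),\zeta_B(Z)\bigr).
\]
Under a product measure, these remainders add up as if they were orthogonal.

\begin{lemma}\label{lem:static}
Let $Z$ be independent of $(X,H)$ and have independent entries, each block consisting either of uniform signs or of $\mathcal N(0,1)$ variables. Then every family $\mathcal B$ of $k$ blocks satisfies
\[
\Bigl\|\sum_{B\in\mathcal B}R_B(Z)\Bigr\|_{L^2}\lesssim\sqrt k\,\eps^{3/2}.
\]
\end{lemma}

\begin{proof}
Suppose first that all blocks are Gaussian, and condition on $(X,H)$. The vectors $\zeta_B\sim\mathcal N(0,\beta_BI)$ are independent. Let $f=H_\eps(\sum_B\zeta_B)$, and let $\Pi_B$ be the orthogonal projection onto Hermite degree at least two in $\zeta_B$. The two terms subtracted in $r_B$ are the components of $f$ of degree zero and one in $\zeta_B$, so $R_B=\Pi_Bf$.

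A component of degree $l$ in $\zeta_B$ contributes $l(l-1)$ times its squared norm to $\beta_B^2\E\|\nabla^2_{\zeta_B}f\|_F^2$. The projections commute. Hence, for $B\ne B'$,
\[
\E\|R_B\|_2^2\le\beta_B^2\,\E\|\nabla^2H_\eps\|_F^2,\qquad
\E\langle R_B,R_{B'}\rangle=\E\|\Pi_B\Pi_{B'}f\|_2^2\le\beta_B^2\beta_{B'}^2\,\E\|\nabla^4H_\eps\|_F^2,
\]
where the derivatives are evaluated at $\sum_B\zeta_B$. Now average over $H$ using \eqref{eq:derivs}, and over $X$ using $\|\beta_B\|_{L^4}\lesssim1/T\le\eps^2$. Since $k\le T\le2\eps^{-2}$, we get
\[
\E\Bigl\|\sum_{B\in\mathcal B}R_B\Bigr\|_2^2\lesssim k\eps^3+k^2\eps^5\lesssim k\eps^3 .
\]

For the general case we use a theorem of Rio \cite{Rio}. If $Y_j$ are independent, centered real variables with total variance $\beta$, then $\sum_jY_j$ can be coupled to an $\mathcal N(0,\beta)$ variable with mean square difference at most $C\beta^{-1}\sum_j\E Y_j^4$. Given $X$, we apply this to each coordinate of each $\zeta_B$. We obtain vectors $\zeta_B'\sim\mathcal N(0,\beta_BI)$ such that the pairs $(\zeta_B,\zeta_B')$ are independent of each other and of $H$, and
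\[
\frac1{n'}\E\|\zeta_B-\zeta_B'\|_2^2\lesssim\E\max_jX_{sj}^2\le\Bigl(\sum_j\E X_{sj}^{16}\Bigr)^{1/8}\lesssim n^{-7/8}\le\eps^7 .
\]
Let $a_B'=\sum_{B'\ne B}\zeta_{B'}'$. The differences are centered and conditionally independent, so $\E\|a_B-a_B'\|_2^2\lesssim n'T\eps^7\lesssim n'\eps^5$.

By regularity, $\|r_B(a_B,\zeta_B)-r_B(a_B,\zeta_B')\|_{L^2}\lesssim\eps^{7/2}$. As a function of $\zeta_B'$, the difference $r_B(a_B,\zeta_B')-r_B(a_B',\zeta_B')$ is an orthogonal projection of $H_\eps(a_B+\zeta_B')-H_\eps(a_B'+\zeta_B')$. Its $L^2$ norm is therefore $O(\eps^{5/2})$. Passing to Gaussian blocks thus changes the sum by $O(k\eps^{5/2})=O(\sqrt k\,\eps^{3/2})$.
\end{proof}

The remainders that the algorithm incurs just before and just after round $t$ are
\[
\widehat R_t^{\,-}=\widehat R_t(Z_{t-1}),\qquad \widehat R_t^{\,+}=\widehat R_t(Z_t),
\]
where, with $B=B_t$ and $\widehat J$ taken from that round,
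\[
\widehat R_t(Z)=H_\eps(Z^\top x)-H_{\eps+\beta_B}(a_B(Z))-\widehat J\,\zeta_B(Z).
\]
We do not know the joint law of these terms across rounds. Because the order is random, we only need the law at each single time.

\begin{lemma}[Linearization error]\label{lem:lin}
For either choice of sign, $\bigl\|\sum_{t=1}^T\widehat R_t^{\,\pm}\bigr\|_{L^2}\lesssim\sqrt\eps$.
\end{lemma}

\begin{proof}
We have $\widehat R_t(Z)-R_B(Z)=(\nabla H_{\eps+\beta_B}(a_B)-\widehat J)\zeta_B$, which has mean zero over the vectors $\gamma_r$. For $Z=Z_{t-1}$ and for $Z=Z_t$, Proposition~\ref{prop:law}$(a)$ shows that $\zeta_B$ is centered with covariance $\beta_BI$, given $(X,H,\omega_t)$ and the other blocks. By \eqref{eq:tail}, this difference has second moment $O(1/(TM))=O(\eps^3)$. Together with Lemma~\ref{lem:static} for $k=1$, this gives $\|\widehat R_t^{\,\pm}\|_{L^2}\lesssim\eps^{3/2}$.

Given the history up to $\Omega_{t-1}$, the conditional mean of $\widehat R_t^{\,-}$ is
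\[
b_t^-=\frac1{T-t+1}\sum_{B\notin\mathcal Q_{t-1}}R_B(Z_{t-1}).
\]
The variable $\widehat R_t^{\,+}$ is a function of $(\omega_t,\Omega_t)$. By Proposition~\ref{prop:law}$(b)$, its conditional mean given $\Omega_t$ and all later rounds is
\[
b_t^+=\frac1t\sum_{B\in\mathcal Q_t}R_B(Z_t).
\]
Thus the variables $\widehat R_t^{\,-}-b_t^-$ are martingale differences, and the variables $\widehat R_t^{\,+}-b_t^+$ are martingale differences in reversed time. Each of the two sums has $L^2$ norm $O(\sqrt T\eps^{3/2})$. Finally, Proposition~\ref{prop:law}$(a)$ lets us apply Lemma~\ref{lem:static} conditionally on the set of quantized blocks. It gives
\[
\sum_{t=1}^T\|b_t^\pm\|_{L^2}\lesssim\sum_{k=1}^T\frac{\eps^{3/2}}{\sqrt k}\lesssim\sqrt T\,\eps^{3/2}\lesssim\sqrt\eps .\qedhere
\]
\end{proof}

We can now bound the change in the network output caused by quantizing one layer.

\begin{theorem}\label{thm:layer}
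Let $(X,W,H)$ be $16$-regular, with $n\ge\eps^{-8}$ and $mN_L\le\eps^3nn'$. Then the output $Q$ of Algorithm~\ref{algo} satisfies
\[
\E\|F(W)-F(Q)\|_2^2\lesssim\eps m\qquad\text{and}\qquad\prob(Q_{jk}\ne\sign W_{jk})\lesssim\eps\quad\text{for all }j,k .
\]
\end{theorem}

\begin{proof}
Let $\overline F(Z)=(H_\eps(Z^\top x_s))_{s\le m}$. Each of $W$ and $Q$ is independent of $(X,H)$, the latter by Proposition~\ref{prop:law}$(a)$. So by \eqref{eq:tail}, replacing $F$ by $\overline F$ costs $O(\sqrt{\eps m})$ in $L^2$.

Round $t$ does not change $a_{sB_t}$. Stacking the remainders of all samples, we therefore have
\[
\overline F(Z_{t-1})-\overline F(Z_t)=\sum_{j\in B_t}\sum_{k\le n'}(W_{jk}-Q_{jk})v_{jk}+\widehat R_t^{\,-}-\widehat R_t^{\,+}.
\]
Write the double sum as $u^{(t)}-u^{(t-1)}+D_t$. Summing over $t$ gives
\begin{equation}\label{eq:decomp}
\overline F(W)-\overline F(Q)=u^{(T)}-u^{(0)}+\sum_tD_t+\sum_t\bigl(\widehat R_t^{\,-}-\widehat R_t^{\,+}\bigr).
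\end{equation}
Both $u^{(0)}$ and $u^{(T)}$ have second moment $mN_L\sigma^2\le\eps m$. The last sum has second moment $O(\eps m)$ by Lemma~\ref{lem:lin}.

It remains to bound $D_t$. By Proposition~\ref{prop:law}$(a)$ and \eqref{eq:tail}, the $L^6$ norm of $\widehat J_se_k$ given $X$ and $B_t$ is $O(1/\sqrt{n'})$. Minkowski's inequality in $L^3$, applied to $\|v_{jk}\|_2^2=\sum_sX_{sj}^2\|\widehat J_se_k\|_2^2$, yields
\begin{equation}\label{eq:v}
\|v_{jk}\|_{L^6}^2\lesssim\frac m{nn'}=\eps^2\sigma^2 .
\end{equation}
We apply Lemma~\ref{lem:quant} under the conditioning used in the proof of Proposition~\ref{prop:law}$(a)$. A block has at most $2nn'/T$ weights, so
\[
\E\|D_t\|_2^2\lesssim\frac{nn'}T\cdot\frac{\eps^6\sigma^6}{\eps\sigma^4}=\frac{\eps^3m}T .
\]
Hence $\sum_t\|D_t\|_{L^2}\lesssim\sqrt{T\eps^3m}\lesssim\sqrt{\eps m}$, and \eqref{eq:decomp} gives the first claim. The second follows from Proposition~\ref{prop:step} and \eqref{eq:v}.
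\end{proof}

Applying Theorem~\ref{thm:layer} to each hidden layer gives the bound for the whole network.

\begin{theorem}\label{thm:main}
Let $X$ be $\mu$-flat and let $L^2\le N$. Suppose that $\eps\in(0,1)$ satisfies
\[
mN_L\le\eps^3N^2\qquad\text{and}\qquad N\ge\eps^{-8}.
\]
Apply Algorithm~\ref{algo} to layers $1,\dots,L-1$ in order. Then
\begin{equation}\label{eq:main}
\frac{\E\|\Phi(X)-\widetilde\Phi(X)\|_F^2}{\E\|\Phi(X)\|_F^2}\lesssim L^2\eps .
\end{equation}
The entries of $Q^{(1)},\dots,Q^{(L-1)}$ are independent uniform signs, independent of $(X,W^{(L)})$. Each differs from the sign of the original weight with probability $O(\eps)$. The algorithm uses $O(\eps^{-3}LmN_L|\Phi|)$ operations, if a scalar random draw and an evaluation of a scalar function in \eqref{eq:step} each count as one.
\end{theorem}

\begin{proof}
Let $\Phi_i$ be the network whose first $i$ layers are quantized. We claim that its weight matrices and $X$ are independent, with uniform signs in the first $i$ layers and Gaussian entries in the others. Assume this for $i-1$. Given $X$ and the other matrices of $\Phi_{i-1}$, the matrix $W^{(i)}$ is standard Gaussian. By Proposition~\ref{prop:law}$(a)$, the matrix $Q^{(i)}$ is uniform under the same conditioning. This proves the claim.

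By Lemma~\ref{lem:regular}, each layer is therefore $16$-regular when it is reached. Theorem~\ref{thm:layer} gives the bound on sign changes, and also $\E\|\Phi_{i-1}(X)-\Phi_i(X)\|_F^2\lesssim\eps m$. The triangle inequality in $L^2$ yields \eqref{eq:main}.

For each layer and sample, Phase I evaluates $TM=O(\eps^{-3})$ Jacobians. Each costs $O(N_L|\Phi|)$ by backpropagation. Phase II costs $O(mN_L)$ per weight.
\end{proof}

\noindent\textbf{Remarks on the error bounds.}
The smallest admissible $\eps$ gives \eqref{eq:intro1}. For a fixed accuracy and depth, the number of output values that can be matched is a constant fraction of $N^2$, with no logarithmic loss.

The readout can be rounded entrywise. Use an odd scalar quantizer whose mean square error on $\mathcal N(0,1)$ is at most $\eps$, which takes $O(\log(2/\eps))$ bits. The rounding errors are centered and independent of each other and of the quantized activations, so this adds $O(\eps)$ to \eqref{eq:main}. For $N_L=1$ the network then uses $1+o(1)$ bits per weight on average. A final ReLU, as in \cite{SPFQ}, costs at most a factor of two in the relative error.

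Since $\widetilde\Phi$ is a uniformly random sign network, Theorem~\ref{thm:main} is also a universality statement. At fixed depth and with scalar output, the joint output laws of Gaussian and sign networks on any $m=o(N^2)$ flat inputs are at Wasserstein distance $o(\sqrt m)$.

\section{Error Bounds with Mid-Tread Alphabets}\label{sec:midtread}
With a slightly larger alphabet, distributions are preserved so accurately that we need neither the correction $\Psi_S$ nor a linearization. This gives linear decay in $m/N^2$. We make no claim of linear running time for this variant.

For an integer $K\ge2$, let $\delta=K^{-1/2}$ and $\A_K^\delta=\{k\delta:k\in\mathbb Z,\ |k|\le K\}$. Let $\nu$ be the probability measure on $\A_K^\delta$ with $\nu(q)\propto e^{-q^2/2}$. For a $K$-regular layer put
\[
\lambda=\frac{4e^2\kappa^2K^2}n,\qquad\sigma=25\kappa^2K^{3/2}\sqrt{\frac m{nn'}},\qquad\overline F(Z)=\bigl(H_\lambda(Z^\top x_s)\bigr)_{s\le m}.
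\]
Draw $Y=\overline F(W)+\sigma g$ with $g$ standard Gaussian, and set $Z=W$. Visit each entry of $Z$ once, in a fixed order, and replace it by a random $q\in\A_K^\delta$ with
\begin{equation}\label{eq:gibbs}
\prob(q)\propto\nu(q)\exp\bigl(-\|Y-\overline F(Z[q])\|_2^2/(2\sigma^2)\bigr).
\end{equation}
Here $Z[q]$ is the current matrix with that entry set to $q$. This is one sweep of a Gibbs sampler, and $Y-\overline F(Z)$ plays the role of the accumulated error. The choice of $\delta$ parallels the smoothing parameter of a lattice \cite{MR}.

\begin{lemma}\label{lem:tv}
Let $(X,W,H)$ be $K$-regular. Let $Z$ be independent of $(X,H)$, and fix one of its entries. Let $w\sim\mathcal N(0,1)$, $q\sim\nu$ and $g$ be independent of each other and of $(X,H,Z)$. Given $(X,H,Z)$, consider the total variation distance between $\overline F(Z[w])+\sigma g$ and $\overline F(Z[q])+\sigma g$. Its expectation is at most $Cme^{-K/3}$.
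\end{lemma}

\begin{proof}
Let the entry be $(j,k)$. Put $a_s=Z[0]^\top x_s$ and $\Gamma_s^2=\E_\gamma\|\partial_kH(a_s+\sqrt\lambda\,\gamma)\|_2^2$. By \eqref{eq:tail} and Markov's inequality for the $K$-th moment, with probability at least $1-2me^{-K}$ we have
\[
|X_{sj}|\le e\kappa\sqrt{K/n}\quad\text{and}\quad\Gamma_s\le e\kappa\sqrt{K/n'}\qquad\text{for all }s.
\]
Assume that this holds. The map $z\mapsto\overline F(Z[z])$ extends to an entire function. Shifting the Gaussian measure gives
\[
\frac d{dz}\overline F(Z[z])_s=X_{sj}\,\E_\gamma\bigl[\partial_kH(a_s+\sqrt\lambda\,\gamma)\,e^{t\langle\gamma,e_k\rangle-t^2/2}\bigr],\qquad t=\frac{zX_{sj}}{\sqrt\lambda}.
\]
For complex $z$ with $|z|\le2\sqrt K$ we have $|t|\le1$. By the Cauchy--Schwarz inequality, the derivative then has norm at most $\sqrt e\,|X_{sj}|\Gamma_s$. Since $2e^{5/2}<25$, the vector $\Delta(z)=(\overline F(Z[z])-\overline F(Z[0]))/\sigma$ has norm at most one on this disc.

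For real $z$, the density of $\mathcal N(\Delta(z),I)$ with respect to $\mathcal N(0,I)$ is
\[
f(z)=\exp\bigl(\Delta(z)^\top g-\tfrac12\Delta(z)^\top\Delta(z)\bigr).
\]
This is an analytic function of $z$ with values in $L^2(g)$. On the disc its norm is $e^{\|\Delta(z)\|_2^2/2}\le2$. By Lemma~\ref{lem:quad}, the two mixtures of these densities differ by $O(e^{-K/3})$ in $L^1(g)$, apart from the contribution of $|w|>\sqrt K$. That contribution is at most $2e^{-K/2}$.
\end{proof}

\begin{theorem}\label{thm:midtread}
Let $X$ be $\mu$-flat, and let $K=\lceil C_0\log N_{\max}\rceil$ for a sufficiently large absolute constant $C_0$. Suppose that $KL^2\le N$ and $m\le N^2$. Quantize layers $1,\dots,L-1$ in order using \eqref{eq:gibbs}. Then, with probability at least $1-1/N_{\max}$,
\[
\max_{s\le m}\|\Phi(x_s)-\widetilde\Phi(x_s)\|_2^2\lesssim L^2K^4\Bigl(\frac{mN_L}{N^2}+\frac1N\Bigr).
\]
\end{theorem}

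\begin{proof}
At any moment, consider the joint law of the data, all current weights and $Y$. Call it \emph{ideal} if the data and the weights are independent, the visited weights have law $\nu$, the others are $\mathcal N(0,1)$, and $Y-\overline F(Z)\sim\mathcal N(0,\sigma^2I)$ is independent of all of them. The initial law is ideal. Under an ideal law, Lemma~\ref{lem:regular} shows that the input and the tail of the current layer satisfy Definition~\ref{def:regular} with $p_0=K$.

A step discards one weight. By Lemma~\ref{lem:tv}, the remaining variables have laws within $\eta=Cme^{-K/3}$ in total variation under the ideal laws before and after the step. Rule \eqref{eq:gibbs} is exactly the conditional law of the new weight under the latter. So each step increases the distance between the actual law and the ideal law by at most $\eta$. Drawing a new $Y$ for the next layer does not increase it. The distance is therefore always at most $|\Phi|\eta$.

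Under an ideal law, regularity and $K\le n'$ give
\[
\|Y_s-H(Z^\top x_s)\|_{L^K}\lesssim\sigma\sqrt{KN_L}+\sqrt{K\lambda}\lesssim K^2\Bigl(\frac{mN_L}{N^2}+\frac1N\Bigr)^{1/2}=:\tau .
\]
By Markov's inequality, $\max_s\|Y_s-H(Z^\top x_s)\|_2\le C\tau$ except with probability $me^{-K}$. We use this at the start and at the end of each layer, where $Y$ is the same. Outside an event of probability
\[
2L\bigl(me^{-K}+|\Phi|\eta\bigr)\le CN_{\max}^6e^{-K/3}\le1/N_{\max},
\]
each layer changes the output of each sample by $O(\tau)$. Summing over the layers completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section $N_0=\dots=N_{L-1}=N$ and $N_L=1$. A \emph{$b$-bit method} is any rule, possibly randomized, that takes the data and the weights and returns hidden matrices over a fixed alphabet of size at most $2^b$, together with an arbitrary real readout vector. We call it \emph{layer-wise} if the hidden matrices are chosen without reference to $W^{(L)}$. The algorithms of \cite{LS,ZZS,SPFQ,ZS,OPTQ} have this property.

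\begin{theorem}\label{thm:lower}
Fix $L\ge2$, $b\ge1$ and $\alpha\in(0,1]$. There are constants $C_L$ and $c=c(L,b,\alpha)>0$ such that the following hold for all large $N$.

\noindent$(a)$ If $m\ge C_LN$, there is $X\in\{\pm N^{-1/2}\}^{m\times N}$ on which every layer-wise $b$-bit method over the given alphabet satisfies $\E\|\Phi(X)-\widetilde\Phi(X)\|_2^2\ge cm$.

\noindent$(b)$ If $m\ge\alpha N^2$, there is such an $X$ on which every $b$-bit method over the given alphabet satisfies the same bound.
\end{theorem}

\begin{proof}
By repeating rows, it suffices to treat $m=C_LN$ in $(a)$ and $m=\lceil\alpha N^2\rceil$ in $(b)$. We draw $X$ uniformly at random. Given $X$, the last hidden activations of $\widetilde\Phi$ take at most $2^{bLN^2}$ values, and $\widetilde\Phi(X)$ lies in their column space. Let $\mathcal P$ be the set of projections onto the orthogonal complements of these spaces. Each has corank at most $N$.

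Write $h=W^{(L)}\in\R^N$. The error of any method is at least $\E\|\Pi X^{(L-1)}h\|_2^2$, where $\Pi\in\mathcal P$ is the projection that it selects. For a layer-wise method, $h$ is independent of $\Pi X^{(L-1)}$. So it suffices to bound from below
\begin{equation}\label{eq:targets}
\E\min_{\Pi\in\mathcal P}\|\Pi X^{(L-1)}\|_F^2\quad\text{in }(a),\qquad \E\min_{\Pi\in\mathcal P}\|\Pi X^{(L-1)}h\|_2^2\quad\text{in }(b).
\end{equation}
Neither quantity depends on the method, so $X$ can afterwards be fixed by averaging.

\emph{Linearization.} Let $V=X^{(L-2)}$ and $A=VV^\top$. For $0<\tau\le1/2$, write $W^{(L-1)}=\sqrt{1-\tau^2}\,W'+\tau G$ with $W'$ and $G$ independent standard Gaussian matrices. Let $D_k$ be $\sqrt2$ times the diagonal matrix that indicates the positive entries of $VW_k'$, where subscripts denote columns. Then
\[
\sqrt N\,X_k^{(L-1)}=\sqrt{2(1-\tau^2)}\,\rho(VW_k')+\tau D_kVG_k+E_k,\qquad \E\|E_k\|_2^2\lesssim\tau^3m .
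\]
The bound on $E_k$ follows from $|\rho(a+t)-\rho(a)-t\,1_{a>0}|\le|t|\,1_{|a|\le|t|}$. Dropping the $E_k$ changes the square roots of the quantities in \eqref{eq:targets} by $O(\sqrt{\tau^3m})$.

Condition on everything except $G$. For fixed $\Pi$, the vector inside the norm in \eqref{eq:targets} is now a constant plus $\tau$ times a centered Gaussian vector. Its covariance is
\[
\Sigma_\Pi=\frac1N\bigoplus_{k\le N}\Pi D_kAD_k\Pi\quad\text{in }(a),\qquad \Sigma_\Pi=\Pi(A\circ U)\Pi\quad\text{in }(b).
\]
Here $\circ$ is the entrywise product and $U=\frac1N\sum_k\theta_kD_k\one\one^\top D_k$, with $\theta_k=1$ in $(a)$ and $\theta_k=h_k^2$ in $(b)$.

\emph{Spectrum.} Lemma~\ref{lem:gram} provides $r,r'\in[0,1)$ such that $A'=A-r\one\one^\top$ and $U'=U-r'\one\one^\top$ satisfy
\begin{equation}\label{eq:gram}
\tr(A'\circ U')\ge c_1m,\qquad\|A'\circ U'\|_F^2\le C_1m,\qquad\|A'\|_F^2\le C_1(m+m^2/N)
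\end{equation}
with probability at least $1/2$. The constants depend only on $L$. We claim that on this event every $\Sigma_\Pi$ has at least $c_2N^2$ eigenvalues exceeding $c_2m/N^2$, where $c_2=c_2(L,\alpha)>0$. We use the following consequence of the Cauchy--Schwarz inequality: a symmetric $l\times l$ matrix with trace at least $cl$ and squared Frobenius norm at most $Cl$ has at least $c^2l/(4C)$ eigenvalues exceeding $c/2$.

In case $(b)$, the matrix $A'\circ U'$ thus has a constant fraction of its $m$ eigenvalues above $c_1/2$. We have $A\circ U=A'\circ U'+r'A'+rU$, where $U\succeq0$ and $A'$ has rank at most $N+1$. By interlacing, passing to $\Sigma_\Pi$ loses at most $2N+1$ of these eigenvalues.

In case $(a)$, we have $N\Sigma_\Pi\succeq\Sigma':=\bigoplus_k\Pi D_kA'D_k\Pi$, and
\[
\frac1N\tr\Sigma'=\tr\bigl(\Pi(A'\circ U')\bigr)+r'\tr(\Pi A')\ge c_1m-\sqrt{C_1mN}-\|A'\|_F .
\]
Here we used that $I-\Pi$ has rank at most $N$, and that $A'$ has at most one negative eigenvalue. With $C_L=\lceil4C_1/c_1^2\rceil$, the right side is at least $c_1m/3$ for large $N$. The matrix $\Sigma'$ has size $C_LN^2$, and $\|\Sigma'\|_F^2\le4N\|A'\|_F^2=O(N^2)$. The claim follows in this case too.

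\emph{Counting.} Suppose that a Gaussian vector has $l$ covariance eigenvalues exceeding $\lambda$, and let $0<\eta<1$. By the lower tail bound for $\chi^2_l$, it lies in any given ball of squared radius $\eta l\lambda$ with probability at most $(e\eta)^{l/2}$. Choose $\eta=\eta(L,b,\alpha)$ so that $2^{bLN^2}(e\eta)^{c_2N^2/2}\le1/2$. By a union bound over $\mathcal P$, the linearized quantities in \eqref{eq:targets} are at least $\eta c_2^2\tau^2m/4$. None of these constants depends on $\tau$. Taking $\tau$ small enough makes the $O(\tau^3m)$ error negligible, which completes the proof.
\end{proof}

The data in Theorem~\ref{thm:lower} are $1$-flat. Together with Theorem~\ref{thm:main}, this identifies the threshold.

\begin{corollary}
Fix $L\ge2$ and $\mu\ge1$, and let $m=m(N)$. There is a method with hidden weights in $\{\pm1\}$ whose relative square error tends to zero, uniformly over $\mu$-flat data, if and only if $m=o(N^2)$. No layer-wise method with a fixed number of bits has this property when $m\ge C_LN$.
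\end{corollary}

\begin{thebibliography}{99}
\bibitem{AA} I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.
\bibitem{ALS} R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{STOC}, 2021.
\bibitem{Disc} J. Chee, A. Backurs, R. Heck, L. Zhang, J. Kulkarni, T. Rothvoss, and S. Gopi. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417, 2025.
\bibitem{QuIP} J. Chee, Y. Cai, V. Kuleshov, and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. In \emph{NeurIPS}, 2023.
\bibitem{OPTQ} E. Frantar, S. Ashkboos, T. Hoefler, and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. arXiv:2210.17323, 2022.
\bibitem{Guo} T. Guo. When does compensating inherited quantization error help? Mean-square guarantees for layer-wise quantization and their limits. arXiv:2610.16020, 2026.
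\bibitem{LKK} M. Li, J. Klejsa, and W. B. Kleijn. Distribution preserving quantization with dithering and transformation. \emph{IEEE Signal Process. Lett.}, 17, 2010.
\bibitem{LSS} Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. In \emph{ITCS}, 2022.
\bibitem{LB} Lower bounds on layerwise calibration error in post-training neural-network weight quantization. arXiv:2612.31837, 2026.
\bibitem{LS} E. Lybrand and R. Saab. A greedy algorithm for quantizing neural networks. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{LZ} T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158:249--271, 1988.
\bibitem{MR} D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.}, 37:267--302, 2007.
\bibitem{MOO} E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 171:295--341, 2010.
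\bibitem{Rio} E. Rio. Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45:802--817, 2009.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600, 1996.
\bibitem{TW} L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Rev.}, 56:385--458, 2014.
\bibitem{VYS} G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187, 2021.
\bibitem{Ver} R. Vershynin. Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938, 2020.
\bibitem{ZS} H. Zhang and R. Saab. Unified stochastic framework for neural network quantization and pruning. arXiv:2412.18184, 2024.
\bibitem{ZZCS} H. Zhang, S. Zhang, I. Colbert, and R. Saab. Provable post-training quantization: Theoretical analysis of OPTQ and Qronos. arXiv:2508.04853, 2025.
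\bibitem{SPFQ} J. Zhang and R. Saab. SPFQ: A stochastic algorithm and its error analysis for neural network quantization. arXiv:2309.10975, 2023.
\bibitem{ZZS} J. Zhang, Y. Zhou, and R. Saab. Post-training quantization for neural networks with provable guarantees. \emph{SIAM J. Math. Data Sci.}, 5:373--399, 2023.
\end{thebibliography}

\appendix
\section{Useful Lemmata}

\subsection{Moments of random networks}
Call a law \emph{admissible} if it is symmetric and its moment generating function is at most $e^{t^2/2}$. Uniform signs and $\mathcal N(0,1)$ are admissible, and so is $\nu$. Indeed, Poisson summation gives the bound for the discrete Gaussian on $\delta\mathbb Z$, and symmetric truncation can only decrease $\E\cosh(tq)$.

\begin{lemma}\label{lem:regular}
Let $X$ be $\mu$-flat, let $1\le i<L$, and suppose that $p_0L^2\le16N$. Assume that the data and all weights are independent, that the weights in layers before $i$ are admissible, and that the others are $\mathcal N(0,1)$. Then layer $i$ is $p_0$-regular with $\kappa=C\max\{1,\mu\}$.
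\end{lemma}

\begin{proof}
Let $Z\in\R^{n\times n'}$ have independent admissible entries, and put $\mathcal L(a)=\sqrt{2/n'}\,\rho(Z^\top a)$. For real $t,t'$ we have
\[
|\rho(t)-\rho(t')|^2+|\rho(-t)-\rho(-t')|^2\le|t-t'|^2 .
\]
By symmetry, $\|\mathcal L(a)-\mathcal L(a')\|_2^2/\|a-a'\|_2^2$ is therefore an average of $n'$ independent nonnegative variables with means at most one and bounded subexponential norms. Bernstein's inequality gives
\[
\|\mathcal L(a)-\mathcal L(a')\|_{L^p}\le\bigl(1+C\sqrt{p/n'}\bigr)\|a-a'\|_2 .
\]
For $p\le p_0$, a product of $L$ such factors is bounded by an absolute constant.

Taking $a'=0$ and conditioning layer by layer, we see that every activation vector has bounded $L^p$ norm. Given the previous activation vector $a$, a coordinate of a layer of width $n$ has $L^p$ norm at most $C\sqrt{p/n}\,\|a\|_2$. This proves the first condition for $i\ge2$, and for $i=1$ it is flatness. The tail consists of the map $\sqrt{2/n'}\rho$, fewer than $L$ maps of the form $\mathcal L$, and the Gaussian readout, which contributes a factor $C\sqrt p$. This proves the second condition.
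\end{proof}

\begin{lemma}\label{lem:gram}
In the setting of the proof of Theorem~\ref{thm:lower}, there are $r,r'\in[0,1)$ and $c_1,C_1>0$, depending only on $L$, such that \eqref{eq:gram} holds with probability at least $1/2$ whenever $N$ is large and $m\le N^2$.
\end{lemma}

\begin{proof}
Constants in this proof depend on $L$. Fix $s\ne s'$, and let $\Lambda_i$ be the $2\times2$ Gram matrix of rows $s,s'$ of $X^{(i)}$. Then $\|\Lambda_0-I\|_{L^4}\lesssim N^{-1/2}$. Given the previous layer, $\Lambda_i$ is an average of $N$ i.i.d.\ matrices of $L^4$ norm $O(\|\Lambda_{i-1}\|_F)$ and mean $\psi(\Lambda_{i-1})$, where
\[
\psi(\Lambda)=2\,\E\rho(g)\rho(g)^\top,\qquad g\sim\mathcal N(0,\Lambda).
\]
The map $\psi$ has linear growth and is smooth near every positive definite $\Lambda^*$. So $\|\psi(\Lambda)-\psi(\Lambda^*)\|_F\le C(\Lambda^*)\|\Lambda-\Lambda^*\|_F$ for all $\Lambda\succeq0$. It also preserves the set of positive definite matrices with unit diagonal and nonnegative entries. By induction, $\Lambda_{L-2}$ is within $O(N^{-1/2})$ in $L^4$ of a fixed matrix with unit diagonal and off-diagonal entry $r\in[0,1)$.

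The corresponding submatrix of $U$ is also an average of $N$ conditionally i.i.d.\ matrices, with bounded fourth moments. Its mean is obtained by replacing $\rho$ with the indicator of $(0,\infty)$ in $\psi(\Lambda_{L-2})$. The same argument shows that it is within $O(N^{-1/2})$ in $L^4$ of the matrix with unit diagonal and off-diagonal entry $r'=1-\pi^{-1}\arccos r<1$.

It follows that $\E(A'_{ss'})^2\lesssim N^{-1}$ and $\E(A'_{ss'}U'_{ss'})^2\lesssim N^{-2}$. On the diagonal both second moments are bounded, and $\E|A'_{ss}U'_{ss}-(1-r)(1-r')|\lesssim N^{-1/2}$. Summing over the entries and applying Markov's inequality gives \eqref{eq:gram}.
\end{proof}

\subsection{A quadrature estimate}
The following is a form of the classical error bound for the trapezoidal rule \cite{TW}. We use the notation of Section~\ref{sec:midtread}, and $\phi$ is the standard normal density.

\begin{lemma}\label{lem:quad}
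Let $R=\sqrt K$ and $R'=R+\delta/2$. Let $f$ be analytic near the disc $|z|\le2R$, with values in a Hilbert space, and suppose that $\|f\|\le2$ on this disc. Then
\[
\Bigl\|\int f\,d\nu-\int_{-R'}^{R'}f(z)\phi(z)\,dz\Bigr\|\le Ce^{-K/3}.
\]
\end{lemma}

\begin{proof}
The rectangle with corners $\pm R'\pm\mathrm iR$ lies in the disc. Let $\mathcal C_+$ and $\mathcal C_-$ be the upper and lower halves of its positively oriented boundary. The residue theorem, applied to $f(z)\phi(z)\cot(\pi z/\delta)$, gives
\[
\delta\sum_{q\in\A_K^\delta}f(q)\phi(q)-\int_{-R'}^{R'}f\phi=\int_{\mathcal C_+}\frac{f(z)\phi(z)\,dz}{1-e^{-2\pi\mathrm iz/\delta}}-\int_{\mathcal C_-}\frac{f(z)\phi(z)\,dz}{1-e^{2\pi\mathrm iz/\delta}} .
\]
At a point $z=x+\mathrm iy$ of the contour, the denominator has modulus at least $\frac12e^{2\pi R|y|}$, and $|\phi(z)|\le e^{(y^2-x^2)/2}$. There $|y|\le R$, and either $|x|\ge R$ or $|y|=R$. So the integrands have norm at most $4e^{-K/2}$, and the right side is $O(Re^{-K/2})$. The case $f=1$ shows that the normalizing constant $\delta\sum_q\phi(q)$ equals $1+O(Re^{-K/2})$. The lemma follows.
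\end{proof}

\end{document}
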